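# Which level breaks the tie? The slow limit of the trilevel stochastic gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the trilevel stochastic gradient (TSG) method of Giovannelli, Kent, and Vicente assumes a unique lower-level solution. We ask which solution the method selects when there is a manifold of them, as in their quartic test problem once it has two lower-level variables. With their step sizes and long inner loops, the noise at all three levels acts on one time scale, the length of the run. We prove that the iterates converge to the solution of an explicit differential equation, along which all adjoint gradients vanish. Isotropic noise at the upper or middle level contributes a drift that lowers that level's own objective. The competition between these two drifts can produce every bounded smooth vector field. If only the upper level is noisy, its noise is isotropic, and steps are applied gradually, then the upper level wins. Under a bracket condition, we prove a rate of convergence to stationarity of its objective over the whole manifold of responses.

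## 1 Introduction

Trilevel optimization models three decisions made in sequence, each anticipating those that follow. We consider the unconstrained problem

$$
\begin{aligned}
\min_{x\in\mathbb R^n,\;y\in\mathbb R^m,\;z\in\mathbb R^t}\ & f_1(x,y,z)\\
\text{s.t. }\ &(y,z)\in\operatorname*{argmin}_{y',z'}\Big\{f_2(x,y',z') : z'\in\operatorname*{argmin}_{z''} f_3(x,y',z'')\Big\},
\end{aligned}
\tag{TLO}
$$

with an upper level (UL), a middle level (ML), and a lower level (LL). The TSG method of [1] uses three nested stochastic gradient loops of lengths $I$, $J$, and $K$. Each inner loop starts where the previous one ended.

The analysis in [1] assumes that $f_3$ is strongly convex in $z$. One of the test problems there, however, has the LL objective

$$
f_3=\tfrac12\big(z^\top H_{zz}z-z^\top H_{zx}x-z^\top H_{zy}y\big)^2 .
$$

It is run with $t=1$, where the minimizers are isolated. For $t\ge2$ they form an ellipsoid, and the UL and ML generally prefer different points of it. Problem (TLO) gives this choice to the ML, while the algorithm makes no explicit choice. *Which level breaks the tie when TSG is run?*

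Our answer starts from the step sizes in [1, Theorem 3.1], namely $\alpha=1/\sqrt I$, $\beta=\alpha/\sqrt J$, and $\gamma=\alpha/\sqrt{JK}$. They satisfy

$$
I\alpha^2=IJ\beta^2=IJK\gamma^2=1 .
$$

Thus, at each of the three levels, effects of second order in the step size add up to order one over a run. Strong convexity erases these effects, but along a manifold of solutions they accumulate.

### 1.1 Non-unique lower-level solutions in the literature

For stochastic bilevel problems with a unique LL solution, the optimal first-order accuracy exponent is now known [6]. With several LL solutions, one can enforce the optimistic choice by penalization [4] or by an explicit selection step [5].

The closest works to ours study warm starts in bilevel problems. Arbel and Mairal [2] justified the pseudo-inverse adjoint gradient for Morse–Bott lower levels and showed that limit points of suitable methods are zeros of it. In our setting these zeros form a manifold, so that conclusion leaves the selection open. Vicol et al. [3] observed that warm-started LL iterates can absorb much information about the UL objective.

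**Noise-induced motion.** Katzenberger [7] found the limit of a noisy process forced onto a manifold. Li, Wang, and Arora [8] applied his theory to single-level stochastic gradient descent, and our LL drift is of the type they study. Our Lemma A.1 is a version of Katzenberger's argument.

Motion produced by loops in a control space is classical [11]. Its mean under noise has been studied for swimmers [12] and nonholonomic systems [13]. The matrix $Q$ below measures the irreversibility of an Ornstein–Uhlenbeck process, and the identity in Proposition 3.1 is a form of its entropy production formula [14]. The construction in Section 4.1 uses the idea of universal connections [15]. We know of no earlier limit theorem for nested stochastic gradient loops whose levels compete for the LL solution.

### 1.2 Contributions of this paper

We determine the limit of TSG with noise at all three levels (Theorem 3.1). Each level contributes an *area drift*, caused by the small loops that its iterates trace, and a *lag drift*, caused by moving in jumps. At the UL and ML, the area drift lowers that level's objective when its noise is isotropic (Proposition 3.1). With two competing levels, the limit can be an arbitrary flow (Theorem 3.2).

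We also introduce a variant, TSG-G, which removes the UL and ML lag drifts with no additional gradient evaluations. For it we prove a descent theorem that needs no nondegeneracy at the UL (Theorem 3.3).

## 2 Trilevel optimization with a manifold of lower-level solutions

Write $q=(x,y,z)$, and let $E_x,E_y,E_z$ embed the three blocks in $\mathbb R^{n+m+t}$. We take

$$
f_3=\tfrac12\|c(q)\|^2,\qquad c(q)\in\mathbb R^r,\quad r\le t .
$$

This covers the quartic problem and overparameterized regression. Locally, every parametric Morse–Bott minimum has this form up to a function of $(x,y)$ [2, Theorem 1].

Level $\ell$ has a residual $g_\ell(q)$ and a matrix $Y_\ell(q)$, whose columns $Y_{\ell,a}$ are the directions in which it moves $q$. Given these, set

$$
A_\ell=Dg_\ell\,Y_\ell,\qquad \Lambda_\ell=\mathrm{Id}-Y_\ell A_\ell^{-1}Dg_\ell . \tag{2.1}
$$

Thus $\Lambda_\ell$ projects onto $\ker Dg_\ell$ along the columns of $Y_\ell$. From the bottom up, define

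$$
\begin{aligned}
Y_3&=E_z(D_zc)^\top, & g_3&=c,\\
Y_2&=\Lambda_3E_y, & g_2&=Y_2^\top\nabla f_2,\\
Y_1&=\Lambda_2\Lambda_3E_x, & g_1&=Y_1^\top\nabla f_1 .
\end{aligned}\tag{2.2}
$$

Where $c=0$, we have $g_2=\nabla_yf_2-\nabla^2_{yz}f_3(\nabla^2_{zz}f_3)^+\nabla_zf_2$. If also $r=t$, then $g_1$ and $g_2$ are the adjoint gradients [1, (2.2)–(2.3)].

Vector fields act on functions by differentiation, and $[V,W]\varphi=V(W\varphi)-W(V\varphi)$. We write $e^Vq$ for the time-one flow of $V$ from $q$. In $e^{Y_\ell u}$, the coefficient vector $u$ is held constant. For $\ell=1,2$,

$$
(A_\ell)_{ba}-(A_\ell)_{ab}=[Y_{\ell,a},Y_{\ell,b}]f_\ell . \tag{2.3}
$$

Hence the reduced Hessians $A_1$ and $A_2$ need not be symmetric when $r<t$.

### 2.1 The trilevel stochastic gradient method and a gradual variant

Let $\tilde g_\ell=g_\ell+\xi_\ell$, with fresh noise $\xi_\ell$ at every evaluation. Throughout, $\beta=\alpha/\sqrt J$ and $\gamma=\alpha/\sqrt{JK}$. Each inner loop receives a displacement $v$ from the levels above. A switch $\kappa\in\{0,1\}$ determines how $v$ is applied.

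> **Algorithm 1: $\mathrm{LL}(q,v)$.** Set $q\leftarrow q+\kappa v$.
> Repeat $K$ times: $q\leftarrow q+(1-\kappa)v/K-\gamma Y_3(q)\tilde g_3(q)$. Return $q$.

> **Algorithm 2: $\mathrm{ML}(q,v)$.** If $\kappa=1$, set $q\leftarrow\mathrm{LL}(q,v)$.
> Repeat $J$ times: $q\leftarrow\mathrm{LL}\big(q,\,(1-\kappa)v/J-\beta E_y\tilde g_2(q)\big)$. Return $q$.

> **Algorithm 3.** For $i=0,\dots,I-1$, set $q^{i+1}=\mathrm{ML}\big(q^i,-\alpha E_x\tilde g_1(q^i)\big)$.

For $\kappa=1$, this is TSG with the directions (2.2), recorded just before each UL update. For $\kappa=0$, each step is spread evenly over the loop below it. We call this gradual variant TSG-G.

## 3 Convergence analysis of the TSG method

We call a matrix *stable* if all its eigenvalues have positive real part.

### 3.1 Assumptions on the trilevel problem

The first assumption replaces the two strong convexity assumptions of [1].

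**Assumption 3.1 (Smoothness and nondegeneracy).** On an open set $\mathcal U$, the functions $f_1,f_2,c$ are $C^\infty$, the matrix $D_zc$ has rank $r$, and $A_2$ is stable.

The matrix $A_3=D_zc\,(D_zc)^\top$ is then stable too. In all probability statements, a run that leaves $\mathcal U$ counts as a failure.

**Assumption 3.2 (Stochastic estimates).** The noise vectors are independent, bounded, and centered. At level $\ell$ they have a fixed distribution with covariance $\Sigma_\ell$, possibly zero.

We use three nested submanifolds of $\mathcal U$:

$$
\mathcal S=\{c=0\},\qquad \mathcal E=\{q\in\mathcal S:g_2=0\},\qquad \mathcal M=\{q\in\mathcal E:g_1=0,\ A_1\text{ stable}\}.
$$

The noiseless inner loops rest on $\mathcal E$. The whole noiseless method rests on $\mathcal M$, which has dimension $t-r$. By (2.1) and (2.2), the columns of $Y_2$ are tangent to $\mathcal S$, and those of $Y_1$ are tangent to both $\mathcal S$ and $\mathcal E$.

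### 3.2 The limit of the TSG method

We use the following classical fact [9, 10]. Suppose a $C^\infty$ vector field vanishes on a submanifold $\mathcal Z$, and its Jacobian at each point of $\mathcal Z$ has $\operatorname{codim}\mathcal Z$ eigenvalues with negative real part. Then the points whose trajectories converge to a point of $\mathcal Z$ form an open neighborhood of $\mathcal Z$. On it, the limit is a $C^\infty$ function of the starting point.

Let $\Phi_\ell$ be this limit map for the field $-Y_\ell g_\ell$ and $\mathcal Z=\{g_\ell=0,\ A_\ell\text{ stable}\}$.

**Area drift.** Where $A_\ell$ is stable, let $\Xi_\ell$ solve $A_\ell\Xi_\ell+\Xi_\ell A_\ell^\top=\Sigma_\ell$, and put

$$
Q_\ell=A_\ell\Xi_\ell-\Xi_\ell A_\ell^\top,\qquad
F_\ell^{\rm area}=\frac14\sum_{a,b}(Q_\ell)_{ab}\,[Y_{\ell,a},Y_{\ell,b}] .
$$

The antisymmetric matrix $Q_\ell$ is the unique solution of

$$
A_\ell Q_\ell+Q_\ell A_\ell^\top=A_\ell\Sigma_\ell-\Sigma_\ell A_\ell^\top . \tag{3.1}
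$$

**Lag drift.** A jump $u$ at level $\ell$, followed by noiseless relaxation of the levels below, leads to the point

$$
\Psi_3(q,u)=q+Y_3(q)u,\qquad \Psi_2(q,u)=\Phi_3(q+E_yu),\qquad \Psi_1(q,u)=\Phi_2(\Phi_3(q+E_xu)).
$$

We compare the jump with a continuous move by setting

$$
T_\ell(q,u)=\frac12\frac{d^2}{dh^2}\Big|_{h=0}\big(\Psi_\ell(q,hu)-e^{hY_\ell u}q\big),\qquad F_\ell^{\rm lag}=\mathbb E\,T_\ell(\cdot,\xi_\ell).
$$

Since $T_\ell$ is quadratic in $u$, both drifts are linear in $\Sigma_\ell$. They combine from the bottom up:

$$
\begin{aligned}
F_3&=\Lambda_3\big(F_3^{\rm area}+F_3^{\rm lag}\big),\\
F_2&=\Lambda_2\big(F_3+F_2^{\rm area}+\kappa F_2^{\rm lag}\big),\\
F_1&=\Lambda_1\big(F_2+F_1^{\rm area}+\kappa F_1^{\rm lag}\big).
\end{aligned}\tag{3.2}
$$

The fields $F_3,F_2,F_1$ are tangent to $\mathcal S,\mathcal E,\mathcal M$, respectively (see Appendix B.2). We can now state the main result. Appendix A outlines the analysis, and Appendix B contains the proofs.

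**Theorem 3.1 (Limit of TSG and TSG-G).** Let Assumptions 3.1–3.2 hold, and let $q^0\in\mathcal E$ lie in the domain of $\Phi_1$. Suppose the solution of

$$
\dot{\bar q}=F_1(\bar q),\qquad \bar q(0)=\Phi_1(q^0) \tag{3.3}
$$

exists in $\mathcal M$ on $[0,S]$. Take $\alpha=\sqrt{S/I}$. Then, for every $\delta\in(0,1)$,

$$
\lim_{I\to\infty}\ \limsup_{J\to\infty}\ \limsup_{K\to\infty}\ \mathbb P\Big(\max_{\delta I\le i\le I}\|q^i-\bar q(Si/I)\|>\delta\Big)=0 .
$$

The step sizes of [1] correspond to $S=1$, so the output of TSG converges to $\bar q(1)$. All three residuals vanish along $\bar q$, and a stationarity test based on adjoint gradients therefore cannot detect the motion.

### 3.3 Which level breaks the tie

**Proposition 3.1 (Isotropic noise favors its own level).** Let $\ell\in\{1,2\}$ and $\Sigma_\ell=\sigma^2\mathrm{Id}$ with $\sigma>0$. Wherever $g_\ell=0$ and $A_\ell$ is stable,

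$$
\nabla f_\ell^\top\Lambda_\ell F_\ell^{\rm area}=-\tfrac14\|Q_\ell\,\Xi_\ell^{-1/2}\|_F^2 .
$$

This is strictly negative unless $A_\ell$ is symmetric, in which case $F_\ell^{\rm area}=0$.

For TSG-G with isotropic noise at the UL only, $f_1$ therefore decreases strictly along every nonconstant solution of (3.3). In particular, there are no cycles. Once the ML is noisy too, any motion is possible.

**Theorem 3.2 (Two noisy levels produce every flow).** Let $W$ be a bounded smooth vector field on $\mathbb R^d$, and let $\Sigma_1=\Sigma_2=\mathrm{Id}$ and $\Sigma_3=0$. There is a problem satisfying Assumption 3.1, with $n=m=2$ and $t=9d$, such that $\mathcal M$ contains a coordinate subspace $\mathbb R^d$ of the LL variables on which (3.3) reads $\dot s=W(s)$. This holds for both TSG and TSG-G.

The proof is in Section 4.1. Our last result concerns the case where the UL noise dominates, and it allows $A_1$ to be singular or unstable. Let

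$$
\Gamma=\|A_1\|_*-\operatorname{tr}A_1\ge0,
$$

where $\|\cdot\|_*$ is the nuclear norm. This quantity vanishes exactly when $A_1$ is symmetric positive semidefinite. Let $\nabla_{\mathcal E}f_1$ be the orthogonal projection of $\nabla f_1$ onto $\ker Dc\cap\ker Dg_2$. On $\mathcal E$, this subspace is the tangent space.

**Theorem 3.3 (Convergence of TSG-G under dominant UL noise).** Let Assumptions 3.1–3.2 hold and fix $\sigma>0$. Let $\mathcal K\subset\mathcal E$ be a compact set containing $q^0$, with $f_1>f_1(q^0)$ on its boundary in $\mathcal E$. Put

$$
\varepsilon=\alpha^{1/8}+\|\Sigma_1-\sigma^2\mathrm{Id}\|+\|\Sigma_2\|+\|\Sigma_3\| .
$$

There is a constant $C$, depending only on the problem, $q^0$, $\mathcal K$, $\sigma$, and the noise bound, such that the following holds whenever $\alpha\le1/C$ and $I\alpha^2\varepsilon\le1/C$. For all large enough $J$, and then all large enough $K$, with probability at least $1-2e^{-1/\sqrt\alpha}$,

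$$
\frac1I\sum_{i=0}^{I-1}\big(\|g_1(q^i)\|^2+\Gamma(q^i)\big)\le C\Big(\frac1{I\alpha^2}+\varepsilon\Big).
$$

If the vectors $Y_{1,a}$ and $[Y_{1,a},Y_{1,b}]$ span the tangent space of $\mathcal E$ at every point of $\mathcal K$, the same bound holds for $\frac1I\sum_{i<I}\|\nabla_{\mathcal E}f_1(q^i)\|^2$.

**Remark 3.1.** With isotropic noise at the UL only, taking $I$ of order $\alpha^{-17/8}$ gives the rate $\mathcal O(I^{-1/17})$. The last conclusion is stationarity for $\min\{f_1(q):q\in\mathcal E\}$, the problem in which the UL breaks all ties. It holds even though, on $\mathcal E$, the adjoint formula discards the component of $\nabla_zf_1$ tangent to the LL solution set.

## 4 Synthetic trilevel problems

### 4.1 A solvable family

Let $\phi_1,\phi_2$ be smooth functions and $\omega_1,\omega_2$ bounded smooth vector fields on $\mathbb R^d$. Choose $\rho>\max_\ell\sup\|\omega_\ell\|$. Let $\lambda_\ell(s)\in\mathbb C^{2d}$ have the entries

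$$
\sqrt{\frac{1\pm\omega_{\ell,j}(s)/\rho}{2d}}\;\exp(\pm\mathrm i\,d\rho s_j),\qquad j=1,\dots,d .
$$

Then $\|\lambda_\ell\|=1$ and $\lambda_\ell^*\partial_j\lambda_\ell=\mathrm i\,\omega_{\ell,j}$. Identify $\mathbb C$ with $\mathbb R^2$, and take $x,y\in\mathbb C$ and $z=(w_1,w_2,s)\in\mathbb C^{2d}\times\mathbb C^{2d}\times\mathbb R^d$. For a symmetric positive definite $H\in\mathbb R^{2\times2}$, set

$$
f_1=\tfrac12x^\top Hx+\phi_1(s),\qquad f_2=\tfrac12|y|^2+\phi_2(s),\qquad c=\big(w_1-x\lambda_1(s),\ w_2-y\lambda_2(s)\big).
$$

**Proposition 4.1 (Limit equation of the family).** Assumption 3.1 holds near $\mathcal M_0=\{x=y=0,\ w_1=w_2=0\}$, and $\mathcal M_0\subset\mathcal M$. If $\Sigma_2=\sigma_2^2\mathrm{Id}$ and $\Sigma_3=0$, then for both values of $\kappa$, equation (3.3) on $\mathcal M_0$ is

$$
\dot s=-\frac{(H\Sigma_1-\Sigma_1H)_{12}+(\operatorname{tr}\Sigma_1)\,\omega_1^\top\nabla\phi_1}{\operatorname{tr}H}\;\omega_1-\sigma_2^2(\omega_2^\top\nabla\phi_2)\,\omega_2 . \tag{4.1}
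$$

**Proof.** Use $(x,y,s)$ as coordinates on $\mathcal S$. Write $O_k$ for smooth terms vanishing to order $k$ at $x=y=0$. The vector $(D_zc)^\top(\zeta_1,\zeta_2)$ has $w$-components $\zeta_1,\zeta_2$ and $s_j$-component

$$
-\operatorname{Re}\big((x\,\partial_j\lambda_1)^*\zeta_1+(y\,\partial_j\lambda_2)^*\zeta_2\big). \tag{4.2}
$$

Hence $A_3=\mathrm{Id}+O_2$, and the $s$-component of $\Lambda_3(E_xu+E_yu')$ is

$$
-\omega_1\operatorname{Im}(\bar xu)-\omega_2\operatorname{Im}(\bar yu')+O_3 . \tag{4.3}
$$

Put $a_\ell=\omega_\ell^\top\nabla\phi_\ell$ and $\mathsf R=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. By (4.3), $g_2=(\mathrm{Id}+a_2\mathsf R)y+O_3$. It follows that $Y_1=\Lambda_3E_x+O_2$ and $g_1=(H+a_1\mathsf R)x+O_2$. On $\mathcal M_0$, the matrices $A_2=\mathrm{Id}+a_2\mathsf R$ and $A_1=H+a_1\mathsf R$ have positive definite symmetric parts, so they are stable.

Also by (4.3), on $\mathcal M_0$ the bracket $[Y_{\ell,1},Y_{\ell,2}]$ is tangent to $\mathcal M_0$ and has $s$-component $-2\omega_\ell$. So $F_\ell^{\rm area}=-(Q_\ell)_{12}\,\omega_\ell$, and the projections in (3.2) leave it unchanged. An antisymmetric $2\times2$ matrix $Q$ satisfies $AQ+QA^\top=(\operatorname{tr}A)Q$. Using this in (3.1) gives the two terms of (4.1).

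It remains to show that the lag drifts vanish. After a jump from $\mathcal M_0$ to $y=u$, the LL flow keeps $s$ fixed and $w_2\in\mathbb R\,u\lambda_2$, because (4.2) vanishes for $\zeta_1=0$ and $\zeta_2\in\mathbb R\,u\lambda_2$. The flow therefore ends at $(0,u,s)$. By (4.3), the continuous move ends there too, up to $\mathcal O(|u|^3)$. Thus $T_2=0$. The same argument gives $T_1=0$, since $g_2=\mathcal O(|u|^3)$ at $(u,0,s)$. $\square$

**Proof of Theorem 3.2.** Take $H=\mathrm{Id}$, $\phi_1=-s_1$, and $\phi_2=s_1$. With $R=1+\sup|W_1|$, choose

$$
\omega_1=\frac{W+Re_1}{\sqrt{W_1+R}},\qquad \omega_2=\sqrt R\,e_1 .
$$

Then (4.1) becomes $\dot s=(W+Re_1)-Re_1=W$. $\square$

**The variances act as weights.** For $d=1$, $\omega_1=\omega_2=1$, $H=\mathrm{Id}$, and $\Sigma_1=\sigma_1^2\mathrm{Id}$, equation (4.1) is

$$
\dot s=-\frac{d}{ds}\big(\sigma_1^2\phi_1+\sigma_2^2\phi_2\big).
$$

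Here problem (TLO) asks for a minimizer of $\phi_2$. TSG instead descends the sum of the two objectives, weighted by their noise variances.

**Isotropy is needed for descent.** Take $d=1$, $\omega_1=1$, $\sigma_2=0$, and $\phi_1=s^2/2$. If $\Sigma_1$ is not a multiple of the identity, choose $H$ that does not commute with it. By (4.1), the limit leaves the minimizer $s=0$ and approaches $-(H\Sigma_1-\Sigma_1H)_{12}/\operatorname{tr}\Sigma_1\neq0$. Small sublevel sets in this example satisfy both conditions on $\mathcal K$ in Theorem 3.3.

**Gradual steps are needed for descent.** Take $n=m=1$, $z=(w,s)$, $c=w-xs$, $f_2=y^2/2$, and $f_1=(x^2+(s-1)^2)/2$, with UL noise only. Starting at $x=w=0$, a jump to $x=u$ projects $z$ onto the line $w=us$, which sends $s$ to $s/(1+u^2)$. A continuous move preserves $\|z\|$ and sends $s$ to $s/\sqrt{1+u^2}$. Hence $A_1=1+s(1-s)$, which is positive on $[0,1]$, and (3.3) is $\dot s=-\kappa\Sigma_1s/2$. TSG leaves the global solution $s=1$, whereas TSG-G stays there.

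### 4.2 The quartic problem

With $n=m=t\ge2$ and the matrices of [1, Appendix F.4], the quartic problem is

$$
f_1=h_x^\top x+h_y^\top y+h_z^\top z+\tfrac12\|x\|^2+x^\top(y+z),\qquad f_2=2\|y\|^2-y^\top(x+z),\qquad c=z^\top(z-x-y).
$$

Put $\bar h=h_x+h_y+2h_z$ and $\hat h=h_x+h_y/4$. Let $q^*=(x^*,x^*,2x^*)$, where $x^*=-\frac{\hat h^\top\bar h}{7\|\hat h\|^2}\hat h$.

**Proposition 4.2 (A rest point that noise improves).** Suppose $h_x,h_y,h_z$ are close enough to a common nonzero vector and $\bar h$ is not parallel to $\hat h$. Then Assumption 3.1 holds near $q^*$, we have $q^*\in\mathcal M$, and $A_1(q^*)$ is not symmetric.

The noiseless method therefore never leaves $q^*$. By Theorem 3.1 and Proposition 3.1, TSG-G with isotropic noise at the UL only lowers $f_1$ by an amount that does not vanish with the step size.

**Proof.** With $\nu=2z-x-y$, we have $g_2=4y-x-z-z\,\nu^\top y/\|\nu\|^2$. So the branch $\{(x,x,2x):x\ne0\}$ satisfies $c=0$ and $g_2=0$. At a point of this branch, let $e=x/\|x\|$ and $u\perp e$. Differentiation gives

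$$
A_2e=2e,\qquad A_2u=4u,\qquad Y_1e=(e,e,2e),\qquad Y_1u=(u,u/4,0).
$$

Thus $g_1^\top e=(\bar h+7x)^\top e$ and $g_1^\top u=\hat h^\top u$. Both vanish at $q^*$.

The $z$-component of each column of $Y_1$ is everywhere a scalar multiple of $\nu$. Differentiating $\nu$ shows that the $z$-component of $[Y_1e,Y_1u]$, projected onto $e^\perp$, is $5u/(4\|x\|)$. The columns of $Y_1$ and their brackets therefore span the $(2t-1)$-dimensional tangent space of $\mathcal E$. The gradient of $f_1$ along the branch is $\bar h+7x^*\ne0$. Hence some bracket does not annihilate $f_1$, and $A_1(q^*)$ is not symmetric by (2.3).

By continuity, it suffices to prove stability when $h_x=h_y=h_z$. Then $q^*$ is a critical point of $f_1|_{\mathcal E}$, and $A_1$ is its Hessian restricted to the columns of $Y_1$. We have $e^\top A_1e=7$, and reflection symmetry gives $e^\top A_1u=0$. To compute $u^\top A_1u$, fix $z=2x^*$ and set $x+y=z+u$. Then $c=0$, and $g_2=0$ gives

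$$
y=\frac{u+(2+\mu)z}{5},\qquad \mu=\frac{2\|z\|^2-\|u\|^2}{4\|z\|^2+5\|u\|^2}.
$$

This displacement is $\frac45Y_1u$ to first order. Substitution yields $f_1=f_1(q^*)+\frac{297}{400}\|u\|^2+\mathcal O(\|u\|^4)$. Hence $A_1$ is positive definite. $\square$

## 5 Conclusion

When the LL solution is not unique, the noise covariances determine which solution TSG returns. We derived the equation governing this selection and showed that two noisy levels can make it an arbitrary flow. We also gave conditions under which TSG-G resolves ties in favor of the UL.

The results have several limitations. The inner loops must be long, and we do not quantify the required $J$ and $K$. In particular, Theorem 3.1 does not cover fixed $J$. The noise is bounded and additive, whereas [1] allows separate noise in each derivative. At the LL it enters through the residual, which excludes noise tangent to the solution set. Finally, we do not claim that the rate in Remark 3.1 is optimal.

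# Technical Appendices

## A Discussion of the convergence analysis

The first lemma describes a single loop and is applied once per level. Everything contributed by the other levels enters through the term $B$.

**Lemma A.1 (Limit of one loop).** Let $Y$, $g$, and $B$ be smooth, and let $\xi^k$ be i.i.d., bounded, and centered, with covariance $\Sigma$. Define $A,\Lambda,\Phi,F^{\rm area}$ from $(Y,g,\Sigma)$ as above, and put

$$
F=\Lambda\big(F^{\rm area}+\mathbb EB(\cdot,\xi)\big).
$$

Let $p$ lie in the domain of $\Phi$, and suppose $\bar q(\tau)=e^{\tau F}\Phi(p)$ exists on $[0,S]$. As $h\to0$, suppose that $q^0\to p$ in probability and

$$
q^{k+1}=e^{-hY\tilde g^k}q^k+h^2B(q^k,\xi^k)+o(h^2),\qquad \tilde g^k=g(q^k)+\xi^k . \tag{A.1}
$$

Here $\xi^k$ is independent of the past, and the remainder is uniform for $q^k$ in compact sets. Then, for each $S_0\in(0,S)$,

$$
\max_{S_0\le kh^2\le S}\|q^k-\bar q(kh^2)\|\to0\quad\text{in probability.}
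$$

Moreover, with probability tending to one, all iterates with $kh^2\le S$ stay in a fixed compact set.

Two applications of this lemma eliminate the inner loops. Define the *ideal iterates* by $p^0=q^0$ and, with $\tilde g^i=g_1(p^i)+\xi_1^i$,

$$
p^{i+1}=\begin{cases}e^{\alpha^2F_2}\,\Psi_1(p^i,-\alpha\tilde g^i),&\kappa=1,\\[2pt] e^{-\alpha Y_1\tilde g^i+\alpha^2F_2}\,p^i,&\kappa=0.\end{cases}\tag{A.2}
$$

They use the same UL noise as Algorithm 3.

**Lemma A.2 (Elimination of the inner loops).** Let $\mathcal K\subset\mathcal E$ be compact, let $q^0\in\mathcal K$, and let $\alpha$ be small enough. The ideal iterates are defined and lie in $\mathcal E$ up to the first index $N$ with $p^N\notin\mathcal K$. For every $I$ and $\delta>0$,

$$
\lim_{J\to\infty}\limsup_{K\to\infty}\ \mathbb P\Big(\max_{i\le\min(I,N)}\|q^i-p^i\|>\delta\Big)=0 .
$$

The last lemma supplies the Lyapunov function for Theorem 3.3. It is a truncation of

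$$
f_1-\tfrac{1-\eta}2\,g_1^\top(A_1A_1^\top+\eta^2\mathrm{Id})^{-1/2}g_1 .
$$

We abbreviate $X_a=Y_{1,a}$.

**Lemma A.3 (Lyapunov function).** For every compact $\mathcal K'\subset\mathcal U$ there is a constant $C$ with the following property. For each $\eta\in(0,1)$, some smooth function $V$ satisfies, on $\mathcal K'$:

- (a) $|V-f_1|\le\eta^6$ and $\|\nabla V\|\le C$;
- (b) $|X_aV|\le C\|g_1\|$, $\ |X_aX_bV|\le C$, and $|X_aX_bX_{b'}V|\le C\eta^{-3}$;
- (c) $\sum_a(g_1)_aX_aV\ge\frac\eta2\|g_1\|^2$;
- (d) $\sum_aX_aX_aV\le-\Gamma+C\eta+C\eta^{-7}\|g_1\|^2$.

## B Convergence theory proofs

We write $\mathbb E_k$ for expectation given the past at step $k$. The constant $C$ may change from line to line.

### B.1 Proof of Lemma A.1

For smooth $\varphi$, Taylor's formula along the flow in (A.1) gives

$$
\varphi(q^{k+1})-\varphi(q^k)=-h\sum_a\tilde g^k_aY_a\varphi+\frac{h^2}2\sum_{a,b}\tilde g_a^k\tilde g_b^kY_aY_b\varphi+h^2D\varphi\,(B+o(1))+\mathcal O(h^3), \tag{B.1}
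$$

where the right-hand side is evaluated at $q^k$.

**(Derivatives of $\Phi$).** The map $\Phi$ is constant along trajectories of $-Yg$, so

$$
\sum_bg_bY_b\Phi=0 . \tag{B.2}
$$

Let $\mathcal Z=\{g=0,\ A\text{ stable}\}$. Applying $Y_a$ to (B.2) at a point of $\mathcal Z$ gives $\sum_bA_{ba}Y_b\Phi=0$, and hence $Y_b\Phi=0$ there. Since $\Phi$ is the identity on $\mathcal Z$, we obtain $D\Phi=\Lambda$ on $\mathcal Z$.

Let $\varphi$ be a component of $\Phi$, and put $M_{ab}=Y_aY_b\varphi$ at a point of $\mathcal Z$. Applying the field $Yu$ twice to (B.2) gives $u^\top MAu=0$ for every $u$. Hence $\operatorname{tr}(MA\Xi)=0$, because $\Xi$ is symmetric. Since $\Sigma=2A\Xi-Q$ and $Q^\top=-Q$,

$$
\frac12\sum_{a,b}\Sigma_{ab}M_{ab}=-\frac12\operatorname{tr}(MQ)=\frac14\sum_{a,b}Q_{ab}[Y_a,Y_b]\varphi=D\varphi\,F^{\rm area}.
$$

Near a compact part of $\mathcal Z$, both $q-\Phi(q)$ and $Y_a\Phi$ are $\mathcal O(\|g\|)$. There, (B.1) and (B.2) yield

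$$
\begin{aligned}
\mathbb E_k[\Phi(q^{k+1})-\Phi(q^k)]&=h^2\big(F(\Phi(q^k))+\mathcal O(\|g(q^k)\|)+o(1)\big),\\
\|\Phi(q^{k+1})-\Phi(q^k)\|&\le C\big(h\|g(q^k)\|+h^2\big).
\end{aligned}\tag{B.3}
$$

**(Initial phase).** By (A.1), $q^{k+1}=q^k-hYg-hY\xi^k+\mathcal O(h^2)$. Over $R/h$ steps, with $R$ fixed, the noise terms form a martingale of variance $\mathcal O(h)$. By the inequalities of Doob and Gronwall, the iterates follow the trajectory of $-Yg$ from $p$, uniformly in probability.

Let $R=R_h\to\infty$ slowly enough, with $hR_h\to0$. Then $q^{\lfloor R_h/h\rfloor}\to\Phi(p)$ in probability, and the earlier iterates stay near that trajectory with probability tending to one. After restarting at this index, it suffices to prove uniform convergence on all of $[0,S]$ when $p\in\mathcal Z$.

**(Size of the residual).** Fix a small $\delta>0$, and work on the event $\|q^0-p\|\le\delta$. Let $N$ be the first $k$ with $\|q^k-\bar q(kh^2)\|>\delta$, capped at $\lfloor S/h^2\rfloor$.

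Let $L(q)\succ0$ solve $A^\top L+LA=\mathrm{Id}$, and put $U=g^\top Lg$. Before time $N$,

$$
\sum_ag_aY_aU=\|g\|^2+\mathcal O(\|g\|^3)\ge\mu U
$$

for some $\mu>0$. The first and second derivatives of $U^2$ are $\mathcal O(U)$. Writing $U_k=U(q^k)$, we get from (B.1)

$$
\mathbb E_kU_{k+1}-U_k\le-\mu hU_k+Ch^2,
$$

$$
\mathbb E_kU_{k+1}^2-U_k^2\le-2\mu hU_k^2+Ch^2U_k+Ch^3\le C'h^3 .
$$

Summing the first inequality gives $\mathbb E\sum_{k<N}h^2\|g(q^k)\|^2=\mathcal O(h)$. By the second, $U^2_{\min(k,N)}+C'h(S-kh^2)$ is a nonnegative supermartingale for $kh^2\le S$. Its initial value tends to zero in probability. The maximal inequality therefore gives $\max_{k\le N}\|g(q^k)\|\to0$ in probability.

**(Conclusion).** By (B.3), the martingale part of $\Phi(q^{\min(k,N)})$ has variance $\mathcal O(h)$. Thus, uniformly for $k\le N$,

$$
\Phi(q^k)-p-h^2\sum_{j<k}F(\Phi(q^j))\to0\quad\text{in probability.}
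$$

Gronwall's inequality and $\|q^k-\Phi(q^k)\|\le C\|g(q^k)\|$ give $\max_{k\le N}\|q^k-\bar q(kh^2)\|\to0$ in probability. In particular, $N$ equals its cap with probability tending to one. $\square$

### B.2 Proof of Lemma A.2

**(Tangency).** We showed that $D\Phi_\ell=\Lambda_\ell$ where $g_\ell=0$, for $\ell=2,3$. For $q\in\mathcal S$, the curves $\Psi_2(q,hu)$ and $e^{hY_2u}q$ thus have the same initial point and velocity. Both lie in $\mathcal S$, so the difference of their accelerations is tangent to $\mathcal S$. The same argument applies to $\Psi_1$ on $\mathcal E$, because the ML flow preserves $c$. Brackets of tangent fields are tangent, so (3.2) gives the tangency of $F_3,F_2,F_1$ claimed in Section 3.2.

We also obtain

$$
\Psi_\ell(q,-hu)=e^{-hY_\ell u}q+h^2T_\ell(q,u)+\mathcal O(h^3). \tag{B.4}
$$

This holds on $\mathcal U$ for $\ell=3$, on $\mathcal S$ for $\ell=2$, and on $\mathcal E$ for $\ell=1$. By compactness and the noise bound, (A.2) is defined for $p^i\in\mathcal K$ when $\alpha$ is small, and it stays in $\mathcal E$.

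**(The limit $K\to\infty$).** Fix $\beta$, and consider Algorithm 1 with inputs converging to $(p,v)$, where $p\in\mathcal S$. Since $1/K=\gamma^2/\beta^2$, equation (B.4) puts its steps in the form (A.1), with

$$
h=\gamma,\qquad S=K\gamma^2=\beta^2,\qquad B=T_3(q,\tilde g_3)+(1-\kappa)v/\beta^2 .
$$

By Lemma A.1, its output converges in probability to

$$
e^{\beta^2F_3}\Phi_3(p+v)\quad(\kappa=1),\qquad e^{\Lambda_3v+\beta^2F_3}p\quad(\kappa=0), \tag{B.5}
$$

whenever this point is defined. The point lies in $\mathcal S$.

The conclusion extends to random inputs that converge in probability. To see this, pass to almost surely convergent subsequences and condition on the past, of which the noise inside the loop is independent.

For fixed $I$ and $J$, Algorithm 1 is called finitely many times. By induction over these calls, Algorithm 3 converges in probability to the process in which every call is replaced by (B.5), for as long as that process is defined.

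**(The limit $J\to\infty$).** Fix $\alpha$. Consider Algorithm 2 in this new process, with inputs converging to $(p,v)$, where $p\in\mathcal K$ and $\|v\|\le C\alpha$. Its $J$ steps lie in $\mathcal S$. Their starting point tends to $\Phi_3(p+v)$ if $\kappa=1$ and to $p$ if $\kappa=0$.

Using $1/J=\beta^2/\alpha^2$, (B.4), and (B.5), these steps have the form (A.1), with

$$
h=\beta,\qquad S=J\beta^2=\alpha^2,\qquad B=F_3+\kappa T_2(q,\tilde g_2)+(1-\kappa)\Lambda_3v/\alpha^2 .
$$

By Lemma A.1, they are all defined with probability tending to one, and the output converges in probability to

$$
e^{\alpha^2F_2}\Phi_2(\Phi_3(p+v))\quad(\kappa=1),\qquad e^{\Lambda_2\Lambda_3v+\alpha^2F_2}p\quad(\kappa=0).
$$

For $v=-\alpha E_x\tilde g^i$, this is (A.2). Induction over the at most $I$ calls completes the proof. $\square$

### B.3 Proof of Theorem 3.1

By (A.2) and (B.4), the ideal iterates satisfy (A.1) with $h=\alpha$, $(Y,g)=(Y_1,g_1)$, and $B=F_2+\kappa T_1(q,\tilde g_1)$. On $\mathcal M$, the field $F$ of Lemma A.1 is then $F_1$.

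Hence, with probability tending to one as $I\to\infty$, the ideal iterates stay in a fixed compact set $\mathcal K\subset\mathcal E$ and satisfy

$$
\max_{\delta I\le i\le I}\|p^i-\bar q(Si/I)\|\le\delta/2 .
$$

Applying Lemma A.2 with this $\mathcal K$ and tolerance $\delta/2$ gives the result. $\square$

### B.4 Proof of Proposition 3.1

Drop the index $\ell$. Since $\nabla f^\top Y=g^\top=0$, we have $\nabla f^\top\Lambda=\nabla f^\top$. By (2.3),

$$
\nabla f^\top F^{\rm area}=\frac14\sum_{a,b}Q_{ab}(A_{ba}-A_{ab})=\frac12\operatorname{tr}(QA).
$$

The matrix $\Xi$ is positive definite, and $A=\frac12(\sigma^2\mathrm{Id}+Q)\Xi^{-1}$. As $Q$ is antisymmetric, $\operatorname{tr}(Q\Xi^{-1})=0$. Therefore

$$
\tfrac12\operatorname{tr}(QA)=\tfrac14\operatorname{tr}(Q^2\Xi^{-1})=-\tfrac14\|Q\,\Xi^{-1/2}\|_F^2 .
$$

By (3.1), $Q=0$ exactly when $A=A^\top$. $\square$

### B.5 Proof of Lemma A.3

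Write $g=g_1$, $A=A_1$, and $P=(AA^\top+\eta^2\mathrm{Id})^{-1/2}$.

**(Bounds on $P$).** On $\mathcal K'$,

$$
\|PA\|\le1,\qquad C^{-1}\mathrm{Id}\preceq P\preceq\eta^{-1}\mathrm{Id},\qquad \|D^jP\|\le C\eta^{-j-1}\quad(j=1,2,3).
$$

The first two bounds follow from the singular value decomposition. For the third, let $\mathcal A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Then $P$ is the upper left block of

$$
(\mathcal A^2+\eta^2\mathrm{Id})^{-1/2}=\frac2\pi\int_0^\infty\zeta^{-1}\operatorname{Im}(\mathcal A-\mathrm i\zeta\,\mathrm{Id})^{-1}\,d\tau,\qquad \zeta=\sqrt{\tau^2+\eta^2}.
$$

The $j$th derivative of the resolvent with respect to the symmetric matrix $\mathcal A$ has norm at most $j!\,\zeta^{-j-1}$. Integration and the chain rule give the bound.

**(Definition of $V$).** Fix a smooth function $\chi$ on $[0,\infty)$ with $0\le\chi'\le1$, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. For a constant $\theta\in(0,1]$ to be chosen, set

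$$
\varphi=g^\top Pg,\qquad \varrho=\theta\eta^3,\qquad V=f_1-\frac{1-\eta}2\,\varrho^2\chi(\varphi/\varrho^2).
$$

Then $|V-f_1|\le\varrho^2\le\eta^6$. The derivatives of $V-f_1$ vanish outside $\{\varphi\le2\varrho^2\}$. On that set $\|g\|\le C\varrho$. Since $X_ag$ is the $a$th column of $A$, the product rule gives, on that set,

$$
\begin{aligned}
X_a\varphi&=2(A^\top Pg)_a+\mathcal O(\theta\eta\|g\|), & \nabla\varphi&=\mathcal O(1),\\
X_aX_b\varphi&=2(A^\top PA)_{ab}+\mathcal O(\eta), & X_aX_bX_{b'}\varphi&=\mathcal O(\eta^{-2}).
\end{aligned}\tag{B.6}
$$

The implied constants are independent of $\theta$ and $\eta$.

**(Properties (a)–(c)).** From $\|PA\|\le1$ and $0\le\chi'\le1$,

$$
\sum_ag_aX_aV\ge\|g\|^2-(1-\eta)\|g\|^2-C\theta\eta\|g\|^2 .
$$

Fix $\theta$ with $C\theta\le1/2$. This proves (c).

On $\{\varphi\le2\varrho^2\}$, the estimates (B.6) give $|X_a\varphi|\le C\|g\|\le C\varrho$ and $|X_aX_b\varphi|\le C$. By the chain rule, the derivatives of $\varrho^2\chi(\varphi/\varrho^2)$ along one, two, and three of the fields $X_a$ are $\mathcal O(\|g\|)$, $\mathcal O(1)$, and $\mathcal O(\eta^{-2}+\varrho^{-1})$, respectively. Its gradient is $\mathcal O(1)$. This proves (a) and (b).

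**(Property (d)).** If $\varsigma_1,\dots,\varsigma_n$ are the singular values of $A$, then

$$
\operatorname{tr}(A^\top PA)=\sum_j\frac{\varsigma_j^2}{\sqrt{\varsigma_j^2+\eta^2}}\ge\|A\|_*-n\eta .
$$

Where $\varphi\le\varrho^2$, it follows from (B.6) that

$$
\sum_aX_aX_aV=\operatorname{tr}A-(1-\eta)\operatorname{tr}(A^\top PA)+\mathcal O(\eta)\le-\Gamma+C\eta .
$$

Elsewhere $\|g\|^2\ge\eta\varphi\ge\theta^2\eta^7$. There, (d) follows from (b) and the boundedness of $\Gamma$. $\square$

### B.6 Proof of Theorem 3.3

We work first with the ideal iterates, up to their exit time $N$ from $\mathcal K$. Apply Lemma A.3 on a compact neighborhood of $\mathcal K$, and write $\Delta_i=V(p^{i+1})-V(p^i)$. Below, $g_1$ and $\Gamma$ are evaluated at $p^i$.

**(One step).** Since $F_2$ is linear in $(\Sigma_2,\Sigma_3)$, equation (A.2) gives $p^{i+1}=e^{-\alpha Y_1\tilde g^i}p^i+\mathcal O(\alpha^2\varepsilon)$. By (a), (b), and Taylor's formula along the flow,

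$$
\Delta_i=-\alpha\sum_a\tilde g^i_aX_aV+\frac{\alpha^2}2\sum_{a,b}\tilde g_a^i\tilde g_b^iX_aX_bV+\mathcal O(\alpha^3\eta^{-3}+\alpha^2\varepsilon).
$$

Using (b)–(d), we obtain

$$
\mathbb E_i\Delta_i\le-\Big(\frac{\alpha\eta}2-C\alpha^2\eta^{-7}\Big)\|g_1\|^2-\frac{\sigma^2\alpha^2}2\Gamma+C\alpha^2(\eta+\alpha\eta^{-3}+\varepsilon).
$$

Choose $\eta=C_0\alpha^{1/8}$, with $C_0$ a large enough constant. Then, for small $\alpha$,

$$
\mathbb E_i\Delta_i\le-\frac{\alpha\eta}4\|g_1\|^2-\frac{\sigma^2\alpha^2}2\Gamma+C\alpha^2\varepsilon,\qquad |\Delta_i|\le C(\alpha\|g_1\|+\alpha^2). \tag{B.7}
$$

**(Telescoping).** Put $\vartheta=\alpha^{-3/4}$. By Hoeffding's lemma,

$$
\mathbb E_i\exp\big(\vartheta(\Delta_i-\mathbb E_i\Delta_i)\big)\le\exp\big(C\vartheta^2(\alpha^2\|g_1\|^2+\alpha^4)\big).
$$

Apply the maximal inequality to the resulting exponential supermartingale. With probability at least $1-e^{-1/\sqrt\alpha}$, for all $k\le N$,

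$$
\sum_{i<k}(\Delta_i-\mathbb E_i\Delta_i)\le\alpha^{1/4}+C\vartheta\sum_{i<k}\big(\alpha^2\|g_1\|^2+\alpha^4\big).
$$

For small $\alpha$, both $C\vartheta\alpha^2$ and $\sigma^2\alpha^2/2$ are at most $\alpha\eta/8$. Combining this with (B.7) and (a) gives

$$
f_1(p^k)+\frac{\sigma^2\alpha^2}2\sum_{i<k}\big(\|g_1\|^2+\Gamma\big)\le f_1(q^0)+2\alpha^{1/4}+Ck\alpha^2\varepsilon,\qquad k\le N. \tag{B.8}
$$

**(No exit).** By compactness, $f_1\ge f_1(q^0)+\delta_0$ on the boundary of $\mathcal K$ for some $\delta_0>0$. Consecutive ideal iterates are joined by a curve in $\mathcal E$ of length $\mathcal O(\alpha)$. An exit therefore forces $f_1(p^N)\ge f_1(q^0)+\delta_0-C\alpha$. If $\alpha$ and $I\alpha^2\varepsilon$ are small enough, (B.8) rules this out for $N\le I$.

Taking $k=I$ in (B.8) and using that $f_1$ is bounded on $\mathcal K$ proves the first bound for the ideal iterates.

**(The bracket condition).** Write $A_1=OZ$, with $O$ orthogonal and $Z$ symmetric positive semidefinite. Then

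$$
\Gamma=\operatorname{tr}\big((\mathrm{Id}-O)Z\big)=\tfrac12\|(\mathrm{Id}-O)Z^{1/2}\|_F^2 .
$$

Consequently,

$$
\|A_1-A_1^\top\|_F^2\le4\|A_1-Z\|_F^2\le8\|A_1\|\,\Gamma .
$$

Under the spanning hypothesis, (2.3) and compactness give, on $\mathcal K$,

$$
\|\nabla_{\mathcal E}f_1\|^2\le C\big(\|g_1\|^2+\|A_1-A_1^\top\|_F^2\big)\le C\big(\|g_1\|^2+\Gamma\big).
$$

This proves the second bound for the ideal iterates.

Finally, $g_1$, $\Gamma$, and $\nabla_{\mathcal E}f_1$ are uniformly continuous near $\mathcal K$. For large $J$ and then large $K$, Lemma A.2 transfers both bounds to the iterates $q^i$, with a larger constant and an additional failure probability of at most $e^{-1/\sqrt\alpha}$. $\square$
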